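# A Short Proof of a Corrected Coreset Theorem for Vertical Federated Learning: Regularized Logistic and Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a training set by a small weighted subset, which saves communication in vertical federated learning (VFL). Shit, Chadha, Kumar and Chatterjee (2025) bound the size of coresets for regularized logistic and linear regression by a statistical dimension. We show that their main theorem and both of their federated bounds are false as stated, so they cannot be proved at full strength. We then prove a corrected theorem. For one client, $O(\mu^2\varepsilon^{-2}(1+s)\log(2+s))$ samples suffice for regularized logistic regression, where $s$ is the total Lewis weight that their statistical dimension was meant to equal. The logarithm is necessary for this sampling method. The same proof handles any number of clients, at the price of a partition parameter that cannot be removed. The proof is short and takes only the existence of Lewis weights from the literature. It uses no nets, chaining, matrix concentration or decomposition into scales.

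## 1. Introduction

Consider points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, forming the rows of $\mathbf X$, with labels or responses $y_i$. Fix $\lambda>0$ and put $f(t)=\ln(1+e^t)$. For weights $w:[n]\to[0,\infty)$ and a model $\mathbf q\in\mathbb R^d$, define

$$
\begin{aligned}
\mathsf{ClassLoss}_w(\mathbf q)&=\sum_i w(i)\,f(-y_i\mathbf x_i^\top\mathbf q)+\lambda\|\mathbf q\|_1,\\
\mathsf{RegLoss}_w(\mathbf q)&=\sum_i w(i)\,(\mathbf x_i^\top\mathbf q-y_i)^2+\lambda\|\mathbf q\|_2^2 .
\end{aligned}
$$

We omit the subscript when $w\equiv1$. In VFL the features are divided among $T$ clients, and the two problems are called VRLog and VRLR.

**Definition 1.1 (Coreset).** The weights $w$ form an $\varepsilon$-coreset if, for every $\mathbf q$, the weighted loss is within a factor $1\pm\varepsilon$ of the full loss. The size of the coreset is the number of nonzero weights.

Shit et al. (2025), henceforth SCKC, sample points according to locally computed Lewis weights. They claim that the following sizes give an $\varepsilon$-coreset with probability $0.99$. The parameters $\mu$ and $sd$ are recalled in Section 2.

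| Statement in SCKC | Problem | Claimed size |
|---|---|---|
| Theorem 5.6 (main result) | VRLog, $T=1$ | $O(\mu^2\varepsilon^{-2}\,sd(\mathbf Z,\lambda,1))$ |
| Corollary 5.7 | VRLog | $O(\mu^2\varepsilon^{-2}\,T\sum_j sd(\mathbf Z^{(j)},\lambda,1))$ |
| Theorem 6.1 | VRLR | $O(\varepsilon^{-2}\,T\log d\,\sum_j sd(\mathbf Z^{(j)},\lambda,2))$ |

Our contributions are as follows.

- We disprove all three statements (Proposition 4.1). For the first, no coreset of the claimed size need exist, whatever algorithm is used.

- We give a short proof of a corrected theorem (Theorem 5.3). For one client it differs from the original in three ways: $sd$ is replaced by the actual total Lewis weight $s$, the scores receive a uniform term, and the size gains a logarithm. Each change is forced by a counterexample. Our bound also has $1+s$ in place of $s$. This matters only when $s<1$, and we do not claim that it is necessary.

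- For several clients, we give valid bounds for local scores in terms of a partition parameter (Theorems 5.3 and 6.1). With scores computed from all the features, both this parameter and the factor $T$ disappear (Corollary 5.4 and Theorem 6.1).

## 2. Model and Preliminaries

**Notations:** We write $t_+=\max(t,0)$, and $\mathbf a^+,\mathbf a^-$ for the positive and negative parts of a vector. A superscript $(j)$ selects the $d_j$ features of client $j$. For VRLog, $\mathbf Z$ has rows $\mathbf z_i=-y_i\mathbf x_i$, and

$$
\hat{\mathbf Z}=\begin{pmatrix}\mathbf Z\\ \lambda\mathbf I_d\end{pmatrix},\qquad
\hat{\mathbf Z}^{(j)}=\begin{pmatrix}\mathbf Z^{(j)}\\ \lambda\mathbf I_{d_j}\end{pmatrix},\qquad
\mu=\sup_{\mathbf q\ne0}\frac{\|(\hat{\mathbf Z}\mathbf q)^+\|_1}{\|(\hat{\mathbf Z}\mathbf q)^-\|_1}\ge1 .
$$

We assume $\mu<\infty$. For VRLR, $\mathbf Z=[\mathbf X,\mathbf y]$, and the last column belongs to client $T$.

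### 2.1. Lewis Weights

**Theorem 2.1** (Lewis, 1978; Cohen & Peng, 2015, Corollary 3.4). *Let $\mathbf A$ have full column rank and rows $\mathbf a_r$. There are unique numbers $\tau_r$, positive on the nonzero rows, such that*

$$
\tau_r=\|\mathbf M^{-1/2}\mathbf a_r\|_2,\qquad\text{where }\ \mathbf M=\sum_{r:\,\mathbf a_r\neq0}\mathbf a_r\mathbf a_r^\top/\tau_r .
$$

These are the $\ell_1$ Lewis weights, and we call $\mathbf M$ the Lewis matrix. Writing $\mathbf M^{-1/2}\mathbf a_r=\tau_r\mathbf u_r$ with unit vectors $\mathbf u_r$, the definition reads

$$
\sum_r\tau_r\mathbf u_r\mathbf u_r^\top=\mathbf I .\tag{1}
$$

In particular, each $\tau_r\le1$, and the weights sum to the number of columns.

The statistical dimension $sd(\mathbf Z,\lambda,p)$ of SCKC is $\sum_k\sigma_k^2/(\sigma_k^2+\lambda)$. For $p=2$, the $\sigma_k$ are the singular values of $\mathbf Z$. For $p=1$, they are the singular values of $\mathbf U^\top\mathbf D^{-1/2}\mathbf Z$. Here $\mathbf U$ is a basis of the column space of $\mathbf Z$, $\mathbf D$ is the diagonal matrix of its Euclidean row norms, and $\mathbf D^{-1/2}\mathbf U$ is required to have orthonormal columns.

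### 2.2. Federated Sampling

Suppose client $j$ holds scores $g_i^{(j)}\ge0$. Put $g_i=\sum_jg_i^{(j)}$ and $G=\sum_ig_i$. By *sampling $m$ points* we mean making $m$ independent draws from the distribution $(g_i/G)_i$. Each draw of $i$ adds $G/(mg_i)$ to $w(i)$.

Huang et al. (2022) implement this with $O(mT)$ communication, and SCKC adopt their scheme. For each draw, the server picks a client in proportion to its total score. That client picks an index in proportion to its own scores, and all clients report their scores for this index.

## 3. Related Work

Munteanu et al. (2018) introduced $\mu$ and combined importance sampling with uniform sampling. Mai et al. (2021) obtained unregularized logistic coresets of size $\tilde O(\mu^2d/\varepsilon^2)$ from Lewis weights, and SCKC invoke this result. Its proof treats small, large and intermediate values of $\|\mathbf Z\mathbf q\|_1$ separately, with a union bound over dyadic scales. At each scale it imports a moment bound of Cohen & Peng (2015), which follows the strategy of Talagrand (1990) and needs an auxiliary matrix and the monotonicity of Lewis weights. Using chaining, Munteanu & Omlor (2024) obtain linear dependence on $\mu$, and Alishahi et al. (2026) obtain regularized bounds in terms of row norms.

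The closest recent argument is that of Neumayer et al. (2026). They discretize the $L_1$ norm on a $d$-dimensional space with $O(d\log d)$ samples, through an $L_p$ bound on the support function of the unit ball followed by moment estimates. Our inequality (3) is an exponential counterpart of their bound, and we claim no priority for the $d\log d$ estimate. Dai & Kosov (2026) treat all $p\in(0,2)$ by polynomial lifting and matrix concentration. Both results concern norms, and their bounds involve the full dimension.

Several other ingredients are borrowed. Symmetrization and contraction are classical (Ledoux & Talagrand, 1991), and we reproduce their proofs. Their use for this problem, and the passage from additive to relative error, follow Mai et al. (2021). Subtracting a constant from an exponential moment to replace a dimension by a trace is familiar from intrinsic-dimension bounds (Tropp, 2015, Chapter 7). The representation of $f$ as an average of shifted positive parts appears in Chen & Mangasarian (1996). What we add is a combination of these devices that removes both the scale decomposition and the ambient dimension.

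## 4. Coreset Construction in VFL

We first determine what has to change in the statements of SCKC.

**Proposition 4.1.** *Let $\varepsilon=1/4$. There are instances with the following properties, and all the VRLog instances have $\mu\le2$.*

1. *For every $d$: a one-client VRLog instance with $sd(\mathbf Z,\lambda,1)<2$ on which every $\varepsilon$-coreset has at least $2d$ points.*
2. *For every $d$: a one-client VRLog instance whose statistical dimension and total Lewis score both equal $2d/3$, on which sampling needs $\Omega(d\log d)$ draws, with or without a uniform term.*
3. *A one-client VRLog instance on which sampling by Lewis weights alone fails for every $m$.*
4. *For every even $n\ge4$: VRLog and VRLR instances with $d=T=2$ on which sampling by local scores needs at least $0.49n$ draws, with or without a uniform term.*

The proof is in Appendix A. Each of parts 1–3 refutes Theorem 5.6 of SCKC, and part 4 refutes their Corollary 5.7 and Theorem 6.1. Two steps in their analysis account for parts 1 and 4.

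**P1:** Their Lemma 5.5 identifies $sd(\mathbf Z,\lambda,1)$ with the total Lewis weight of the data rows of $\hat{\mathbf Z}$. However, multiplying $\mathbf Z$ and $\lambda$ by a common factor leaves the Lewis weights unchanged and changes $sd$.

**P2:** Their federated bounds use the inequality $\|\hat{\mathbf Z}\mathbf q\|_2^2\ge q_k^2\|\hat{\mathbf Z}\mathbf e_k\|_2^2$. This fails when columns cancel one another.

We therefore work with the total weight itself, and we measure cancellation explicitly.

**Definition 4.2.** Let $s(\mathbf Z,\lambda)$ be the sum of the Lewis weights of the first $n$ rows of $\hat{\mathbf Z}$. The *partition parameter* is

$$
\rho=\sup_{\mathbf q\ne0}\frac{\sum_j\|\hat{\mathbf Z}^{(j)}\mathbf q^{(j)}\|_1}{\|\hat{\mathbf Z}\mathbf q\|_1}\ge1 .
$$

For one client, $\rho=1$. In general $\rho$ plays the role of the orthogonality parameter of Huang et al. (2022).

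The quantity $s$ does reflect regularization. Since Lewis weights are at most one, the Lewis matrix of $\hat{\mathbf Z}$ satisfies $\mathbf M\succeq\lambda^2\mathbf I$. Hence $s(\mathbf Z,\lambda)\le\min\{d,\ \lambda^{-1}\sum_i\|\mathbf z_i\|_2\}$.

## 5. Coreset Construction for VRLog

---

**Algorithm 1** Coreset for VRLog

**Input:** Local matrices $\mathbf Z^{(j)}$, the parameter $\lambda$, and a sample size $m$.
**Output:** Weights $w$.

1. Each client $j$ sets $g_i^{(j)}$, for $i\in[n]$, to the Lewis weight of row $i$ of $\hat{\mathbf Z}^{(j)}$, or to any upper bound on it.
2. Client 1 adds $1/n$ to each of its scores.
3. Sample $m$ points as in Section 2.2.

---

**Algorithm Overview:** This is the algorithm of SCKC with step 2 added. With exact weights, $G=1+\sum_js(\mathbf Z^{(j)},\lambda)$. For $n\ge d$, constant-factor upper bounds take $\tilde O(nd^2)$ time to compute (Cohen & Peng, 2015, Section 3). The communication is $O(mT)$.

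The analysis rests on two lemmas, which share the following setting. Unit vectors $\mathbf u_r$ and weights $\tau_r\ge0$ satisfy (1), and

$$
B=\Big\{\mathbf x:\ \sum_r\tau_r|\mathbf u_r^\top\mathbf x|\le1\Big\}.
$$

A finitely supported random vector $\mathbf v$ satisfies, for some $G\ge1$,

$$
\|\mathbf v\|_2\le1,\qquad \mathbb E\,\mathbf v\mathbf v^\top\preceq\mathbf I/G .\tag{2}
$$

Finally, $\mathbf v_1,\dots,\mathbf v_m$ are copies of $\mathbf v$ and $\xi_1,\dots,\xi_m$ are uniform random signs, all independent.

**Lemma 5.1.** *For $0<\theta\le1$,*

$$
\mathbb E\exp\Big(\theta\sup_{\mathbf x\in B}\sum_k\xi_k\mathbf v_k^\top\mathbf x\Big)\le2G\,e^{m\theta^2/G}.
$$

This is the central estimate. A single application of Jensen's inequality removes the supremum, and only scalar sums remain. Symmetrization and contraction then give the next lemma.

**Lemma 5.2.** *For $0<\eta\le1$, with probability at least $1-4Ge^{-m\eta^2/(16G)}$, every $\mathbf x$ satisfies*

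$$
G\,\Big|\frac1m\sum_k(\mathbf v_k^\top\mathbf x)_+-\mathbb E(\mathbf v^\top\mathbf x)_+\Big|\le\eta\sum_r\tau_r|\mathbf u_r^\top\mathbf x| .
$$

We apply this to the data with an intercept column added. Averaging over a random intercept turns the positive part into the logistic loss, at all scales simultaneously.

**Theorem 5.3 (Coresets for VRLog).** *Let $\varepsilon,\delta\in(0,1)$. Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$ whenever*

$$
m\ge576\,\frac{\rho^2\mu^2\,G}{\varepsilon^2}\,\ln\frac{4G}{\delta}.
$$

*In particular, for one client with exact or constant-factor weights and $s=s(\mathbf Z,\lambda)$, a sample of size $O(\mu^2\varepsilon^{-2}(1+s)\log(2+s))$ succeeds with probability $0.99$.*

The complete proof is in Appendices B.1–B.3. It also applies when $\lambda=0$ and $\mathbf Z$ has full column rank. There it recovers the logistic theorem of Mai et al. (2021), with no dependence on $n$, $\mu$ or $\varepsilon$ inside the logarithm.

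The instance in Proposition 4.1(4) has $\rho=(n+1)/3$, so at least linear dependence on $\rho$ is necessary. We do not claim that the quadratic dependence is optimal. The parameter is a cost of scoring locally, as the following shows.

**Corollary 5.4.** *Let $S=\sum_js(\mathbf Z^{(j)},\lambda)$. Then $s(\mathbf Z,\lambda)\le5S$. Consequently, every partitioned instance has an $\varepsilon$-coreset of size $O(\mu^2\varepsilon^{-2}(1+S)\log(2+S))$.*

This coreset uses the Lewis weights of the whole matrix. We do not claim that they can be computed with $O(mT)$ communication.

## 6. Coreset Construction for VRLR

For completeness, we also correct the ridge bound. The argument is the standard one for ridge leverage scores (see Cohen et al., 2017), and we claim no simplification of it.

Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda\mathbf I_d,0)$ and $\mathbf H=\mathbf Z^\top\mathbf Z+\boldsymbol\Lambda$. If $\mathbf y=0$, delete the last coordinate, so that $\mathbf H\succ0$ in all cases. Let $\mathbf N$ be the block diagonal part of $\mathbf H$ given by the clients. The local leverage scores of SCKC add up to $g_i=\mathbf z_i^\top\mathbf N^{-1}\mathbf z_i$. Let $\rho_2$ be the least number with $\mathbf N\preceq\rho_2\mathbf H$. It equals $1$ for one client.

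**Theorem 6.1 (Coresets for VRLR).** *These scores satisfy $G\le1+\sum_jsd(\mathbf X^{(j)},\lambda,2)$. For $\varepsilon,\delta\in(0,1)$, sampling*

$$
m\ge3(\rho_2G+1)\,\varepsilon^{-2}\ln\frac{2(d+1)}{\delta}
$$

*points gives an $\varepsilon$-coreset with probability at least $1-\delta$. For the global scores $\mathbf z_i^\top\mathbf H^{-1}\mathbf z_i$, both assertions hold with $\rho_2$ replaced by $1$.*

The proof is in Appendix C. The instance in Proposition 4.1(4) has $\rho_2=(n+1)/5$, so the linear dependence on $\rho_2$ is optimal for local scores.

## Conclusion

The bounds of SCKC do not hold as printed, but their thesis that regularization shrinks coresets does. For logistic regression, the total Lewis weight of the data rows controls the sample size, and an elementary argument proves this. In the federated setting, sampling by local scores must also pay for cancellation between clients.

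## References

- Alishahi, M., Munteanu, A., Omlor, S., and Phillips, J. M. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- Chen, C. and Mangasarian, O. L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* 5, 1996.
- Cohen, M. B., Musco, C., and Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015. arXiv:1412.0588.
- Dai, F. and Kosov, E. Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930, 2026.
- Huang, L., Li, Z., Sun, J., and Zhao, H. Coresets for vertical federated learning: regularized linear regression and $k$-means clustering. *NeurIPS*, 2022.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
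- Mai, T., Musco, C., and Rao, A. B. Coresets for classification – simplified and strengthened. *NeurIPS*, 2021.
- Munteanu, A. and Omlor, S. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. *ICML*, 2024.
- Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. On coresets for logistic regression. *NeurIPS*, 2018.
- Neumayer, S., Schäfer, M., and Ullrich, T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- Shit, S., Chadha, G. K., Kumar, S., and Chatterjee, B. Improved coresets for vertical federated learning: regularized linear and logistic regressions. *ICML*, PMLR 267:55303–55324, 2025.
- Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108, 1990.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

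# Appendix

## A. Proof of Proposition 4.1

Any matrix $\mathbf Z$ arises from a VRLog instance, by choosing labels freely and setting $\mathbf x_i=-y_i\mathbf z_i$.

**Parts 1 and 2.** Fix $c>0$ and an integer $K\ge1$. Let $\mathbf Z$ contain $K$ copies of each of the $2d$ rows $\pm c\,\mathbf e_k$, and let $\lambda=cK$. Both $\|(\mathbf Z\mathbf q)^+\|_1$ and $\|(\mathbf Z\mathbf q)^-\|_1$ equal $\lambda\|\mathbf q\|_1$, so $\mu=2$.

In the definition of $sd$ we may take $\mathbf U=\mathbf Z/(2cK)$ and $\mathbf D=\mathbf I/(2K)$. Then $\mathbf U^\top\mathbf D^{-1/2}\mathbf Z=c\sqrt{2K}\,\mathbf I$. The Lewis weights of $\hat{\mathbf Z}$ are $1/(3K)$ on data rows and $1/3$ on the remaining rows, with $\mathbf M=9\lambda^2\mathbf I$. Thus

$$
sd(\mathbf Z,\lambda,1)=\frac{2cd}{2c+1},\qquad s(\mathbf Z,\lambda)=\frac{2d}{3}.
$$

As $t\to\infty$, we have $\mathsf{ClassLoss}(t\mathbf e_k)/t\to2\lambda$. If $w$ vanishes on all copies of $c\,\mathbf e_k$, then $\mathsf{ClassLoss}_w(t\mathbf e_k)/t\to\lambda$. The same holds for $-\mathbf e_k$. So a $1/4$-coreset contains all $2d$ types of row.

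Taking $c=1/d$ proves part 1. For part 2, take $c=1$. Each draw is uniform over the $2d$ types, so the coupon collector bound shows that $\Omega(d\log d)$ draws are needed.

**Part 3.** Take $\lambda=1$ and $\mathbf Z=(1,-1,0,\dots,0)^\top$ with $n\ge3$, so that $\mu=2$. Only the first two points have nonzero scores, and those scores are equal. Hence $\sum_iw(i)=2$ for every $m$. At $\mathbf q=0$ the weighted loss is $2\ln2$, whereas the full loss is $n\ln2$.

**Part 4.** Take $\lambda=1$ and give each client one feature. Let the first two rows be $(1,1)$ and $(-1,-1)$. Add $(n-2)/2$ copies each of $(1,-1)$ and $(-1,1)$.

For VRLog, let this matrix be $\mathbf Z$. Then

$$
\|\mathbf Z\mathbf q\|_1=2|q_1+q_2|+(n-2)|q_1-q_2|\ge2\|\mathbf q\|_1,
$$

with equality at $\mathbf q=(1,1)$. The positive and negative parts of $\mathbf Z\mathbf q$ have equal norm. It follows that $\mu\le2$ and $\rho=(n+1)/3$.

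Each client sees a column of signs, so its scores are uniform. Along $\mathbf q=(t,t)$, the full loss is asymptotic to $4t$. If the first row is not drawn, the weighted loss is asymptotic to $2t$. The success probability is therefore at most $m/n$.

For VRLR, let the matrix be $\mathbf X$, and let $\mathbf y$ be the all-ones vector, which is orthogonal to both columns. The local scores are again uniform. We have $\mathbf N=\operatorname{diag}(n+1,n+1,n)$ and $\mathbf H=\operatorname{diag}(\mathbf X^\top\mathbf X+\mathbf I,\,n)$. The least eigenvalue of $\mathbf X^\top\mathbf X$ is $4$, so $\rho_2=(n+1)/5$.

Along $\mathbf q=(t,t)$, the full loss is asymptotic to $10t^2$. If neither of the first two rows is drawn, the weighted loss is asymptotic to $2t^2$. The success probability is at most $2m/n$.

In both problems the statistical dimensions sum to at most $3$, so the sizes claimed by SCKC are bounded independently of $n$. ∎

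## B. Proofs of VRLog

### B.1. Proof of Lemma 5.1

Put $\mathbf Y=\theta\sum_k\xi_k\mathbf v_k$ and $\psi(t)=\cosh t-1$. Let $\mathbf x\in B$. By (1),

$$
\mathbf x=\sum_r\alpha_r\mathbf u_r,\qquad\text{where }\ \alpha_r=\tau_r\mathbf u_r^\top\mathbf x\ \text{ and }\ \sum_r|\alpha_r|\le1 .
$$

Thus $\|\mathbf x\|_2\le1$, which gives $|\alpha_r|\le\tau_r$. The function $\psi$ is even, convex and nonnegative, with $\psi(0)=0$. By Jensen's inequality,

$$
\psi(\mathbf Y^\top\mathbf x)\le\sum_r|\alpha_r|\,\psi(\mathbf Y^\top\mathbf u_r)\le\sum_r\tau_r\,\psi(\mathbf Y^\top\mathbf u_r).\tag{3}
$$

The right side does not depend on $\mathbf x$.

Let $\beta=m\theta^2/G$ and $\kappa_r=G\,\mathbb E(\mathbf v^\top\mathbf u_r)^2$. By (1) and (2), we have $0\le\kappa_r\le1$ and $\sum_r\tau_r\kappa_r=G\,\mathbb E\|\mathbf v\|_2^2\le G$. Use independence, the bound $\cosh t\le1+t^2$ for $|t|\le1$, and convexity of the exponential to get

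$$
\mathbb E\cosh(\mathbf Y^\top\mathbf u_r)=\big(\mathbb E\cosh(\theta\,\mathbf v^\top\mathbf u_r)\big)^m\le e^{\beta\kappa_r}\le1+\kappa_r(e^\beta-1).
$$

Substituting in (3) and using $G\ge1$,

$$
\mathbb E\sup_{\mathbf x\in B}\cosh(\mathbf Y^\top\mathbf x)\le1+G(e^\beta-1)\le Ge^\beta .
$$

The lemma follows because $e^t\le2\cosh t$. ∎

### B.2. Proof of Lemma 5.2

Let $\phi(t)$ be either $t_+$ or $-t_+$, and set

$$
\Delta=\sup_{\mathbf x\in B}\sum_k\big(\phi(\mathbf v_k^\top\mathbf x)-\mathbb E\phi(\mathbf v^\top\mathbf x)\big).
$$

**Symmetrization.** Let $\mathbf v_k'$ be further independent copies of $\mathbf v$. Then

$$
\begin{aligned}
\mathbb Ee^{\theta\Delta/2}
&\overset{(i)}{\le}\mathbb E\exp\Big(\frac\theta2\sup_B\sum_k\xi_k\big(\phi(\mathbf v_k^\top\mathbf x)-\phi(\mathbf v_k'^\top\mathbf x)\big)\Big)\\
&\overset{(ii)}{\le}\mathbb E\exp\Big(\theta\sup_B\sum_k\xi_k\,\phi(\mathbf v_k^\top\mathbf x)\Big).
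\end{aligned}
$$

Step $(i)$ is Jensen's inequality together with the exchangeability of $\mathbf v_k$ and $\mathbf v_k'$. Step $(ii)$ splits the supremum in two and uses $e^{(a+b)/2}\le(e^a+e^b)/2$.

**Contraction.** We remove $\phi$ from one term at a time without decreasing the last expectation. Condition on everything except $\xi_k$. The exponent has the form $\sup_B(F+\xi_k\phi(\ell))$, where $\ell(\mathbf x)=\theta\mathbf v_k^\top\mathbf x$ and $F$ collects the other terms.

Let $P_1\ge P_2$ be the two numbers $\sup_B(F\pm\phi(\ell))$, and let $Q_1\ge Q_2$ be the two numbers $\sup_B(F\pm\ell)$. Since $|\phi(t)|\le|t|$, we have $P_1\le Q_1$. Since $\phi$ is 1-Lipschitz,

$$
P_1+P_2\le\sup_{\mathbf x,\mathbf x'\in B}\big(F(\mathbf x)+F(\mathbf x')+|\ell(\mathbf x)-\ell(\mathbf x')|\big)=Q_1+Q_2 .
$$

By convexity,

$$
\sum_{a=1}^2(e^{Q_a}-e^{P_a})\ge\sum_{a=1}^2e^{P_a}(Q_a-P_a)\ge e^{P_2}\sum_{a=1}^2(Q_a-P_a)\ge0,
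$$

which is the required comparison.

**Tail bound.** After all $m$ replacements, Lemma 5.1 gives $\mathbb Ee^{\theta\Delta/2}\le2Ge^{m\theta^2/G}$. Markov's inequality with $\theta=\eta/4$ yields

$$
\Pr(\Delta>m\eta/G)\le2G\,e^{-m\eta^2/(16G)}.
$$

A union bound over the two choices of $\phi$ bounds the left side of the lemma by $\eta$ on $B$. Positive homogeneity gives the claim for every $\mathbf x$. ∎

### B.3. Proof of Theorem 5.3

Set $\eta=\varepsilon/(6\rho\mu)$. The hypothesis on $m$ says that $4Ge^{-m\eta^2/(16G)}\le\delta$.

**Step 1: add an intercept.** Consider the block diagonal matrix

$$
\mathbf A=\operatorname{diag}\big(\mathbf 1_n,\hat{\mathbf Z}^{(1)},\dots,\hat{\mathbf Z}^{(T)}\big),
$$

where $\mathbf 1_n$ is a column of ones. Take $\tau_r$, $\mathbf u_r$ and $\mathbf M$ from Section 2.1 for this matrix. Its Lewis weights are those of its blocks, and each row of the first block has weight $1/n$.

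For $i\in[n]$, let $R_i$ consist of the $i$-th row of every block. These sets are disjoint, and

$$
\sum_{r\in R_i}\mathbf a_r=(1,\mathbf z_i),\qquad\sum_{r\in R_i}\tau_r\le g_i .
$$

Define $\mathbf b_i=g_i^{-1}\sum_{r\in R_i}\tau_r\mathbf u_r$. Then $\|\mathbf b_i\|_2\le1$. By Cauchy–Schwarz and (1),

$$
\sum_ig_i(\mathbf b_i^\top\mathbf x)^2\le\sum_i\sum_{r\in R_i}\tau_r(\mathbf u_r^\top\mathbf x)^2\le\|\mathbf x\|_2^2 .
$$

So the vector $\mathbf v$ that equals $\mathbf b_i$ with probability $g_i/G$ satisfies (2). The uniform term ensures $G\ge1$.

For $\mathbf x=\mathbf M^{1/2}(h,\mathbf q)$, we have $g_i\mathbf b_i^\top\mathbf x=h+\mathbf z_i^\top\mathbf q$ and $\sum_r\tau_r|\mathbf u_r^\top\mathbf x|=\|\mathbf A(h,\mathbf q)\|_1$. By Lemma 5.2 and the definition of $\rho$, with probability at least $1-\delta$,

$$
\Big|\sum_i(w(i)-1)(h+\mathbf z_i^\top\mathbf q)_+\Big|\le\eta\big(n|h|+\rho\|\hat{\mathbf Z}\mathbf q\|_1\big)\qquad\text{for all }h\in\mathbb R,\ \mathbf q\in\mathbb R^d.\tag{4}
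$$

Fix a sample for which (4) holds.

**Step 2: average over the intercept.** Give $h$ the symmetric logistic distribution, $\Pr(h>a)=1/(1+e^a)$. Then

$$
\mathbb E(h+t)_+=\int_{-t}^\infty\frac{da}{1+e^a}=f(t),\qquad\mathbb E|h|=2f(0)=2\ln2 .
$$

Write $L=\mathsf{ClassLoss}(\mathbf q)$. Averaging (4) over $h$ gives

$$
|\mathsf{ClassLoss}_w(\mathbf q)-L|\le\eta\big(2n\ln2+\rho\|\hat{\mathbf Z}\mathbf q\|_1\big).\tag{5}
$$

**Step 3: compare with the loss.** Since $f(t)\ge t_+$, we have $L\ge\|(\hat{\mathbf Z}\mathbf q)^+\|_1$. The definition of $\mu$, applied to $-\mathbf q$, then gives $\|\hat{\mathbf Z}\mathbf q\|_1\le(1+\mu)L$.

The tangent bound $f(t)\ge\ln2+t/2$ gives $2n\ln2\le2L+\|\hat{\mathbf Z}\mathbf q\|_1$. Hence the right side of (5) is at most

$$
\eta\big(2+(1+\rho)(1+\mu)\big)L\le6\eta\rho\mu L=\varepsilon L .\qquad∎
$$

**Remark.** Definition 1.3 of SCKC asks for nonzero weights to be at least $1$, although their algorithm does not enforce this. To meet the requirement, keep every point with $g_i>G/m$ at weight $1$ and discard the draws that hit such points. There are fewer than $m$ of them, so the size is at most $2m$. The proof applies with $\mathbf b_i=0$ for these points. For $T>1$, locating them takes additional communication.

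### B.4. Proof of Corollary 5.4

Let $\mathbf M_0$ be the block diagonal matrix formed by the Lewis matrices of the $\hat{\mathbf Z}^{(j)}$, so that $\mathbf M_0\succeq\lambda^2\mathbf I$. The local weight of the regularization row for feature $k$ is $\gamma_k=\lambda\sqrt{(\mathbf M_0^{-1})_{kk}}$. All the local weights sum to $d$, so $\sum_k(1-\gamma_k)=S$. Therefore

$$
\operatorname{tr}(\mathbf I-\lambda^2\mathbf M_0^{-1})=\sum_k(1-\gamma_k^2)\le2S .
$$

Let $V$ be the span of the eigenvectors of $\mathbf M_0$ with eigenvalue above $4\lambda^2$. Each such eigenvalue contributes more than $3/4$ to this trace, and all contributions are nonnegative. So $\dim V\le8S/3$. Writing $\tau_i^{(j)}$ for the local weights of point $i$, we also have

$$
\operatorname{dist}(\mathbf z_i,V)\le2\lambda\|\mathbf M_0^{-1/2}\mathbf z_i\|_2\le2\lambda\sum_j\tau_i^{(j)} .
$$

Now let $\tau_i$, $\mathbf u_i$ and $\mathbf M$ belong to $\hat{\mathbf Z}$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf M^{-1/2}V$. Since $\mathbf M\succeq\lambda^2\mathbf I$,

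$$
\tau_i\|(\mathbf I-\boldsymbol\Pi)\mathbf u_i\|_2=\operatorname{dist}(\mathbf M^{-1/2}\mathbf z_i,\mathbf M^{-1/2}V)\le2\sum_j\tau_i^{(j)} .
$$

Using (1) and $\|(\mathbf I-\boldsymbol\Pi)\mathbf u_i\|_2\le1$, we obtain

$$
s(\mathbf Z,\lambda)=\sum_{i\le n}\tau_i\|\boldsymbol\Pi\mathbf u_i\|_2^2+\sum_{i\le n}\tau_i\|(\mathbf I-\boldsymbol\Pi)\mathbf u_i\|_2^2\le\dim V+2S\le5S .
$$

The size bound follows from Theorem 5.3 applied to the unpartitioned data. ∎

## C. Proofs of VRLR

### C.1. Proof of Theorem 6.1

Let $d'\le d+1$ be the order of $\mathbf H$. The formula $(\mathbf H^{-1})_{kk}=\sup_{\mathbf x\ne0}x_k^2/\mathbf x^\top\mathbf H\mathbf x$ shows that a diagonal entry of the inverse cannot increase on passing to a principal submatrix. We use this twice, together with $\operatorname{tr}(\mathbf N^{-1}\mathbf H)=d'$:

$$
\begin{aligned}
\sum_i\mathbf z_i^\top\mathbf H^{-1}\mathbf z_i
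&=d'-\lambda\sum_{k\le d}(\mathbf H^{-1})_{kk}
\ \le\ d'-\lambda\sum_{k\le d}(\mathbf N^{-1})_{kk}\ =\ G\\
&\le d+1-\lambda\sum_j\operatorname{tr}\big((\mathbf X^{(j)\top}\mathbf X^{(j)}+\lambda\mathbf I)^{-1}\big)
=1+\sum_jsd(\mathbf X^{(j)},\lambda,2).
\end{aligned}
$$

This bounds the totals of both the global and the local scores.

We use the following form of the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). Let $\mathbf W_k$ be independent positive semidefinite matrices of order $d'$, with $\|\mathbf W_k\|\le R$ and $\sum_k\mathbb E\mathbf W_k=\mathbf I$. Then, for $0<\varepsilon<1$,

$$
\Pr\Big(\Big\|\sum_k\mathbf W_k-\mathbf I\Big\|>\varepsilon\Big)\le2d'e^{-\varepsilon^2/(3R)} .
$$

If the $k$-th draw is $i$, put

$$
\mathbf W_k=\frac1m\,\mathbf H^{-1/2}\Big(\frac G{g_i}\mathbf z_i\mathbf z_i^\top+\boldsymbol\Lambda\Big)\mathbf H^{-1/2}.
$$

The expectations sum to $\mathbf I$. Since $\mathbf H^{-1}\preceq\rho_2\mathbf N^{-1}$, we may take $R=(\rho_2G+1)/m$. For global scores we may take $R=(G+1)/m$, with $G$ their total. In either case, with probability at least $1-\delta$,

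$$
(1-\varepsilon)\mathbf H\preceq\sum_iw(i)\,\mathbf z_i\mathbf z_i^\top+\boldsymbol\Lambda\preceq(1+\varepsilon)\mathbf H .
$$

Evaluating these quadratic forms at $(\mathbf q,-1)$, or at $\mathbf q$ if $\mathbf y=0$, gives the coreset guarantee. ∎
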